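\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Approach to Exact Recovery by
\texorpdfstring{$\ell_1/\ell_2$}{l1/l2} Minimization}
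\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the minimization of $\ell_1/\ell_2$ over an affine set, short
proofs are given of the local, global, and uniform recovery theorems
of Liu and Lin. The main tool is an exact identity: near a signal, the
increment of the objective is a multiple of the directional derivative
minus a square. The sign of the square shows at once that local
minimizers are sharp and tilt stable, with no Taylor expansion or
curvature computation. Applied at the best point of a ray, the same
identity determines the global descent cone. The two uniform recovery
conditions each follow from an equality of Euclidean norms, and one
family of examples shows that both coefficients are optimal. As a
supplement, a question left open by Liu and Lin is answered: for each
sparsity order $s\ge2$, their null-space threshold $2\sqrt s$ can be
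lowered to $\sqrt{4s-3}$ and no further.
\end{abstract}

\section{Introduction}\label{Sec_intro}
In sparse recovery, a vector with few nonzero entries is sought among
the solutions of an underdetermined linear system. The standard method
minimizes the $\ell_1$ norm \cite{FR}. A scale-invariant alternative is
\begin{equation}\label{Eq_ratio}
 \min_{x\in\Delta}\ \Phi(x):=\frac{\norm x_1}{\norm x_2},
 \qquad \Delta:=\{x\in\R^n:Ax=b\},
\end{equation}
where $A\in\R^{m\times n}$ and $b\ne0$. A signal $x^*\in\Delta$ is
\emph{locally recovered} if it is a strict local minimizer of
\eqref{Eq_ratio}, and \emph{globally recovered} if it is the only
global minimizer. Recovery is \emph{uniform} of order $s$ if it holds,
with $b=Ax^*$, for all $x^*$ in
\[
 \mathcal X_s(A):=\{x\in\R^n:|\supp(x)|\le s,\ Ax\ne0\}.
\]

Sufficient conditions for recovery by \eqref{Eq_ratio} go back to Yin
et al.~\cite{YEX} for nonnegative signals and to Rahimi et
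al.~\cite{RWDL} for local minimality. Xu et al.~\cite{XNTW} weaken the
local condition and obtain uniform global recovery when
$\Phi>3\sqrt s$ on $\ker(A)\setminus\{0\}$. Yu and Huang~\cite{YH}
treat more general ratios of norms. In the opposite direction, Tao and
Zhang~\cite{TZ} show that the columns of $A$ used by a local minimizer
are linearly independent.

Exact criteria are due to Liu and Lin~\cite{LL}. Their central result
characterizes local minimality by a strict null-space inequality and
shows that it is equivalent to first-order growth and to tilt
stability. They also compute the global descent cone, and derive
uniform conditions with optimal coefficients. Their local proof uses
two expansions of $\Phi$: one to first order, and one to second order
along rays of zero slope. Their formula for the descent cone has a
separate proof, which cuts a ray into intervals and uses concavity on
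the bounded intervals and a derivative estimate on the unbounded one.

This paper replaces these three arguments by one identity,
Lemma~\ref{Lem_identity}, whose proof consists of expanding a square.
The local characterization \cite[Theorem 3.4 and Proposition 3.7]{LL}
is obtained from it in Theorem~\ref{Th_local}, and the global one
\cite[Lemma 2.8 and Theorem 3.16]{LL} in Lemma~\ref{Lem_descent} and
Theorem~\ref{Th_global}. The uniform conditions
\cite[Theorems 4.2 and 4.10]{LL} are Theorems~\ref{Th_uniform_local}
and~\ref{Th_uniform_global}. Their proofs use two norm equalities in
place of a scalar maximization and a projection estimate. All of these
statements belong to Liu and Lin and are proved here in full, without
appeal to any result of \cite{LL}. Steps taken from earlier proofs are
identified where they occur. The supplementary
Theorem~\ref{Th_sharp}, which determines the best global threshold for
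fixed $s$, appears to be new. No other proof depends on it.

Section~\ref{Sec_geometry} establishes the identity and its
consequences for cones. Section~\ref{Sec_pointwise} deals with a
single signal, and Section~\ref{Sec_uniform} with all signals of a
given sparsity order.

\section{Geometry of the Ratio Objective}\label{Sec_geometry}
For an index set $T$, the complement is written $T^c$ and the
corresponding subvector of $x$ is written $x_T$. The all-ones vector
in $\R^k$ is $\mathbf1_k$. Given a signal $x^*\ne0$, put
\[
 S=\supp(x^*),\quad r=\norm{x^*}_2,\quad u=x^*/r,\quad
 \sigma=\sgn(x^*),\quad \omega=\Phi(x^*),
\]
where $\sgn(0)=0$. Thus $1\le\omega=\ip\sigma u\le\sqrt{|S|}$. Define
\[
 a:=\sigma-\omega u,\qquad L(d):=\norm{d_{S^c}}_1+\ip ad.
\]
The function $L$ is continuous and positively homogeneous. The vector
$a$ vanishes outside $S$ and is orthogonal to $x^*$, and hence
$L(x^*+d)=L(d)$. The one-sided directional derivative of $\Phi$ is
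written $\Phi'(x^*;d)$.

\subsection{An Identity for the Objective Gap}

\begin{lemma}\label{Lem_identity}
Let $x=x^*+d\ne0$ and $v=x/\norm x_2$. If $x_ix_i^*\ge0$ for all $i$,
which is the case for small $d$, then
\begin{equation}\label{Eq_identity}
 \Phi(x)-\Phi(x^*)=\frac{L(d)}{\norm x_2}-\frac\omega2\norm{v-u}_2^2.
\end{equation}
With no restriction on the signs,
\begin{equation}\label{Eq_lower}
 \Phi(x)-\Phi(x^*)\ge
 \frac1{\norm x_2}\Bigl(L(d)-\frac\omega{2r}\norm d_2^2\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Since $u$ and $v$ are unit vectors,
\[
 \Phi(x)=\norm v_1\ge\norm{v_{S^c}}_1+\ip\sigma v
 =L(v)+\omega\ip uv
 =\frac{L(d)}{\norm x_2}+\omega-\frac\omega2\norm{v-u}_2^2.
\]
The sign condition makes the inequality an equality, which is
\eqref{Eq_identity}. For \eqref{Eq_lower}, use
$r\norm x_2\norm{v-u}_2^2=\norm d_2^2-(\norm x_2-r)^2\le\norm d_2^2$.
\end{proof}

\subsection{Tangent and Descent Cones}
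Let $C=\{x\ne0:\Phi(x)\le\Phi(x^*)\}$. The \emph{tangent cone}
$\mathcal T_C(x^*)$ consists of the limits of sequences $d_k$ such
that $x^*+t_kd_k\in C$ for some $t_k\downarrow0$. The \emph{global
descent cone} is
\[
 D_\Phi(x^*):=\{d\in\R^n:x^*+td\in C\text{ for some }t>0\}.
\]

\begin{corollary}\label{Cor_local}
Let $x^*\ne0$.
\begin{itemize}
\item[(i)] If $d\notin\spn\{x^*\}$ and $L(d)\le0$, then
$\Phi(x^*+td)<\Phi(x^*)$ for all small $t>0$.
\item[(ii)] $\Phi'(x^*;d)=L(d)/r$ for all $d$, and
$\mathcal T_C(x^*)=\{d:L(d)\le0\}$.
\end{itemize}
\end{corollary}
\begin{proof}
Assertion (i) is \eqref{Eq_identity} for $td$, where $v\ne u$.
By \eqref{Eq_identity} and \eqref{Eq_lower},
\[
 \frac{\Phi(x^*+t_kd_k)-\Phi(x^*)}{t_k}\longrightarrow\frac{L(d)}r
 \qquad\text{whenever }t_k\downarrow0,\ d_k\to d.
\]
This gives the derivative and shows that $L\le0$ on
$\mathcal T_C(x^*)$. The reverse inclusion follows from (i), or from
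scale invariance when $d\in\spn\{x^*\}$.
\end{proof}

The descent cone is found by applying assertion (i) at a different
point.

\begin{lemma}\label{Lem_descent}
For $i\in S$, let $E_i$ be the set of all $d$ with $x_i^*d_i<0$ and
$\norm{d_ix^*-x_i^*d}_1\le\omega\norm{d_ix^*-x_i^*d}_2$. Then
\[
 D_\Phi(x^*)=\spn\{x^*\}\ \cup\ \{d\ne0:\Phi(d)<\omega\}\ \cup\
 \bigcup_{i\in S}E_i.
\]
\end{lemma}
\begin{proof}
Both sides contain $\spn\{x^*\}$, so let $d\notin\spn\{x^*\}$. The
function $g(t)=\Phi(x^*+td)$ is continuous on $[0,\infty]$, with
$g(0)=\omega$ and $g(\infty):=\Phi(d)$. By scale invariance, $d\in E_i$
means that $x_i^*d_i<0$ and $g(-x_i^*/d_i)\le\omega$. This proves the
inclusion $\supseteq$.

Now let $d\in D_\Phi(x^*)$ and $\Phi(d)\ge\omega$. Both end values of
$g$ are at least $\omega$ and some interior value is at most $\omega$.
So $g$ has a minimizer $t\in(0,\infty)$, and $g(t)\le\omega$. Let $L_y$
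be the function $L$ formed at $y=x^*+td$.
Corollary~\ref{Cor_local}(i) at $y$ gives $L_y(\pm d)>0$, whence
\[
 2\sum_{i:\,y_i=0}|d_i|=L_y(d)+L_y(-d)>0.
\]
Thus $x_i^*=-td_i\ne0$ for some $i$, and $d\in E_i$.
\end{proof}

\begin{remark}
Testing a minimizer against both $d$ and $-d$ is the idea behind the
rank theorem of Tao and Zhang~\cite[Theorem 5]{TZ}. The expression $L$
occurs in \cite[Remark 3.5]{XNTW}, and \eqref{Eq_lower} occurs for
small $d$ in the proof of \cite[Corollary 4.4]{LL}. The saving here
comes from the exact form \eqref{Eq_identity}, whose remainder has a
known sign. Because of it, directions of zero slope need no separate
treatment.
\end{remark}

The next estimate is \cite[Lemma 2.9]{LL}. As in that paper, the
triangle inequality is applied after shrinking one vector. The
projections used there are replaced by the classical symmetry lemma,
familiar from the construction of the Poisson kernel
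\cite[Chapter 1]{ABR}.

\begin{lemma}\label{Lem_outer}
Every $d\in D_\Phi(x^*)$ satisfies
\[
 \norm{d_{S^c}}_1\le\sqrt{|S|}\,\dist(d,\spn\{x^*\})
 \le\sqrt{|S|}\norm d_2.
\]
\end{lemma}
\begin{proof}
After scaling $d$, assume that $y=x^*+d\in C$. Let $x$ be any nonzero
multiple of $x^*$ and put $\lambda=\max\{1,\norm y_2/\norm x_2\}$.
Then $\norm y_1\le\lambda\norm x_1$, and expanding the squares shows
that $\norm{\lambda x-y/\lambda}_2=\norm{x-y}_2$. Therefore
\[
 \norm{d_{S^c}}_1=\norm y_1-\norm{y_S}_1
 \le\norm{\lambda x_S}_1-\norm{y_S/\lambda}_1
 \le\sqrt{|S|}\norm{\lambda x-y/\lambda}_2=\sqrt{|S|}\norm{x-y}_2.
\]
The infimum of $\norm{x-y}_2$ over these $x$ is $\dist(d,\spn\{x^*\})$.
\end{proof}

\section{Recovery and Stability of a Fixed Signal}\label{Sec_pointwise}
In this section $x^*\in\Delta$, so that $\Delta=x^*+\ker(A)$. Because
$b\ne0$, no nonzero vector of $\ker(A)$ lies in $\spn\{x^*\}$.

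\subsection{Local Recovery and Stability}

\begin{definition}
The signal $x^*$ is a \emph{sharp local minimizer}, with modulus
$\kappa>0$ and radius $\rho>0$, if
\begin{equation}\label{Eq_growth}
 \Phi(x)-\Phi(x^*)\ge\kappa\norm{x-x^*}_2
 \qquad(x\in\Delta,\ \norm{x-x^*}_2\le\rho).
\end{equation}
It is a \emph{tilt-stable local minimizer} \cite{PR} if, for some
$\rho>0$, the mapping
\[
 T_\rho(\xi):=\argmin_{x\in\Delta,\ \norm{x-x^*}_2\le\rho}
 \{\Phi(x)-\ip\xi{x-x^*}\}
\]
is single-valued and Lipschitz near $\xi=0$, with $T_\rho(0)=\{x^*\}$.
The level mapping
$\mathcal E(\tau):=\{x\in\Delta:\Phi(x)=\Phi(x^*)+\tau\}$ is
\emph{isolated calm at $0$ for $x^*$} if there is $K>0$ such that
$\norm{x-x^*}_2\le K|\tau|$ for all $(\tau,x)$ near $(0,x^*)$ with
$x\in\mathcal E(\tau)$.
\end{definition}

\begin{theorem}\label{Th_local}
For $x^*\in\Delta$, the following are equivalent:
\begin{itemize}
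\item[(i)] $\Phi'(x^*;d)>0$ for all $d\in\ker(A)\setminus\{0\}$.
\item[(ii)] $\norm{d_{S^c}}_1>
\bigl|\ip{\sgn(x_S^*)}{d_S}
-\frac{\norm{x^*}_1}{\norm{x^*}_2^2}\ip{x^*}d\bigr|$
for all $d\in\ker(A)\setminus\{0\}$.
\item[(iii)] $\ker(A)\cap\mathcal T_C(x^*)=\{0\}$.
\item[(iv)] $x^*$ is a local minimizer of \eqref{Eq_ratio}.
\item[(v)] $x^*$ is a sharp local minimizer.
\item[(vi)] $x^*$ is a strict local minimizer.
\item[(vii)] $x^*$ is a tilt-stable local minimizer.
\item[(viii)] $x^*$ is a local minimizer and $\mathcal E$ is isolated
calm at $0$ for $x^*$.
\end{itemize}
When $\ker(A)\ne\{0\}$, they hold exactly when
\[
 \alpha:=\min\{\Phi'(x^*;d):d\in\ker(A),\ \norm d_2=1\}>0,
\]
and then each $\kappa\in(0,\alpha)$ satisfies \eqref{Eq_growth} for some
$\rho>0$. Whenever \eqref{Eq_growth} holds, $T_\rho(\xi)=\{x^*\}$ for
$\norm\xi_2<\kappa$.
\end{theorem}
\begin{proof}
Everything is trivial for $\Delta=\{x^*\}$, so let $\ker(A)\ne\{0\}$.
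The inequality in (ii) says that $L(d)>0$ and $L(-d)>0$. By
Corollary~\ref{Cor_local}(ii), each of (i), (ii), (iii), and
$\alpha>0$ therefore states that
\begin{equation}\label{Eq_positive}
 L(d)>0\qquad\text{for all }d\in\ker(A)\setminus\{0\}.
\end{equation}

By Corollary~\ref{Cor_local}(i), (iv) implies \eqref{Eq_positive}.
If \eqref{Eq_positive} holds, then \eqref{Eq_lower} gives, for
$x=x^*+d\in\Delta$,
\[
 \Phi(x)-\Phi(x^*)\ge
 \frac{r\alpha-\omega\norm d_2/(2r)}{\norm x_2}\,\norm d_2.
\]
The fraction tends to $\alpha$ as $d\to0$, so (v) holds with any
$\kappa\in(0,\alpha)$.

Finally, \eqref{Eq_growth} yields (vi), and (viii) with $K=1/\kappa$.
For $\norm\xi_2<\kappa$ it also yields $T_\rho(\xi)=\{x^*\}$, since
$\ip\xi{x-x^*}<\kappa\norm{x-x^*}_2$ when $x\ne x^*$. This gives (vii).
Each of (vi), (vii), and (viii) implies (iv) by definition.
\end{proof}

\subsection{Global Recovery}
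The equivalence of (i)--(iv) below is a formal property of descent
cones; compare \cite{ALMT,LL}. The explicit test (v) is where
Lemma~\ref{Lem_descent} enters.

\begin{theorem}\label{Th_global}
For $x^*\in\Delta$, the following are equivalent:
\begin{itemize}
\item[(i)] $x^*$ is globally recovered.
\item[(ii)] $\Phi(x^*+d)>\Phi(x^*)$ for all $d\in\ker(A)\setminus\{0\}$.
\item[(iii)] $\norm{x^*+d}_1>\Phi(x^*)\norm{x^*+d}_2$ for all
$d\in\ker(A)\setminus\{0\}$.
\item[(iv)] $\ker(A)\cap D_\Phi(x^*)=\{0\}$.
\item[(v)] Every $d\in\ker(A)\setminus\{0\}$ satisfies
$\Phi(d)\ge\Phi(x^*)$, and
$\Phi\bigl(x^*-(x_i^*/d_i)d\bigr)>\Phi(x^*)$ for each $i$ with
$x_i^*d_i<0$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\Delta=x^*+\ker(A)$ does not contain zero, each of (i)--(iv)
says that $\Delta\cap C=\{x^*\}$. Since
$\ker(A)\cap\spn\{x^*\}=\{0\}$, Lemma~\ref{Lem_descent} turns (iv)
into (v).
\end{proof}

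\section{Uniform Recovery}\label{Sec_uniform}
Conditions independent of the signal are obtained from a bound on $a$
in the local case and from Lemma~\ref{Lem_outer} in the global case.

\subsection{Uniform Local Recovery}

\begin{theorem}\label{Th_uniform_local}
Let $2\le s\le n$ and $c_s=\max\{1,(\sqrt s-1)/2\}$. If
\begin{equation}\label{Eq_nsp}
 \norm{d_{T^c}}_1>c_s\norm{d_T}_1
 \qquad(d\in\ker(A)\setminus\{0\},\ 1\le|T|\le s),
\end{equation}
then every $x^*\in\mathcal X_s(A)$ is locally recovered and is a sharp
and tilt-stable local minimizer. For $s\le9$ one has $c_s=1$, and
\eqref{Eq_nsp} is the usual $\ell_1$ null-space property.
\end{theorem}
\begin{proof}
The vector $\sigma-2\omega u$ is the reflection of $\sigma$ in
$u^\perp$, so its Euclidean norm is $\sqrt{|S|}$. Its $i$th coordinate,
for $i\in S$, gives $2\omega|u_i|-1\le\sqrt s$. Hence
\[
 -\frac{\sqrt s-1}2\le1-\omega|u_i|=\sigma_ia_i\le1,
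\]
and consequently
\begin{equation}\label{Eq_Lbound}
 L(d)\ge\norm{d_{S^c}}_1-c_s\norm{d_S}_1\qquad(d\in\R^n).
\end{equation}
Thus \eqref{Eq_nsp} implies \eqref{Eq_positive}, and
Theorem~\ref{Th_local} applies.
\end{proof}

\begin{remark}
The bound $\omega|u_i|\le(1+\sqrt s)/2$ is obtained in
\cite[Eq.~(3.6)]{XNTW} and in \cite{LL} by maximizing a function of one
variable. It is a case of Buzano's inequality \cite{Buz}, and the
reflection above is a standard proof of that inequality; see \cite{FK}.
\end{remark}

The quantitative statement \cite[Corollary 4.4]{LL} follows by the
same estimate as there. The radius below is at least as large, because
\eqref{Eq_lower} requires no sign condition.

\begin{corollary}
Assume \eqref{Eq_nsp} and $\ker(A)\ne\{0\}$. Let $\eta$ be the minimum
of $\norm{d_{T^c}}_1-c_s\norm{d_T}_1$ over unit vectors $d\in\ker(A)$
and sets $T$ with $1\le|T|\le s$. Then $\eta>0$, and every
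$x^*\in\mathcal X_s(A)$ satisfies \eqref{Eq_growth} with
$\kappa=\eta/(3r)$ and $\rho=r\min\{1/2,\eta/\sqrt s\}$.
\end{corollary}
\begin{proof}
Compactness gives $\eta>0$. Let $d\in\ker(A)$ and $\norm d_2\le\rho$.
By \eqref{Eq_Lbound} and $\omega\le\sqrt s$, the bracket in
\eqref{Eq_lower} is at least $\eta\norm d_2/2$, while
$\norm{x^*+d}_2\le3r/2$.
\end{proof}

Both optimality results rest on the next example. Its long flat tail
is taken from the construction in \cite[Proposition 4.7]{LL}.

\begin{example}\label{Ex_family}
For $s\ge2$, $t>0$, and $N\ge1$, let $n=s+N$ and
$x^*=(t,\mathbf1_{s-1},0_N)$. Then
\[
 a_S=\frac{t-1}{t^2+s-1}\,(1-s,\ t\mathbf1_{s-1}).
\]
Given $h\in\R^s$ with $M:=-\ip{a_S}h>0$, put
$d=(h,\frac MN\mathbf1_N)$, and let the rows of
$A\in\R^{(n-1)\times n}$ be a basis of $d^\perp$. Then
$\ker(A)=\spn\{d\}$, $Ax^*\ne0$, and $L(d)=0$. By
Corollary~\ref{Cor_local}(i), $x^*$ is not a local minimizer.
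\end{example}

\begin{proposition}\label{Prop_local_optimal}
Let $s\ge2$ and $0\le c<c_s$. For some $n>s$, there is a full row rank
matrix $A\in\R^{(n-1)\times n}$ that satisfies \eqref{Eq_nsp} with $c$
in place of $c_s$, and for which some $x^*\in\mathcal X_s(A)$ with
$|S|=s$ is not a local minimizer.
\end{proposition}
\begin{proof}
In Example~\ref{Ex_family}, $|a_1|$ tends to $1$ as $t\downarrow0$ and
equals $(\sqrt s-1)/2$ at $t=1+\sqrt s$. Fix $t$ with $|a_1|>c$ and
take $h=(-\sgn(a_1),0_{s-1})$, so that $M=|a_1|$. For $|T|\le s$ and
large $N$,
\[
 \norm{d_{T^c}}_1\ge M-\frac{sM}N
 >c\Bigl(1+\frac{sM}N\Bigr)\ge c\norm{d_T}_1.\qedhere
\]
\end{proof}

\subsection{Uniform Global Recovery}
Write $\Phi_A:=\inf\{\Phi(d):d\in\ker(A)\setminus\{0\}\}$, with
$\inf\emptyset=+\infty$.

\begin{theorem}\label{Th_uniform_global}
Let $1\le s\le n$. If
\begin{equation}\label{Eq_global_nsp}
 \norm{d_{T^c}}_1>\sqrt s\norm d_2
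 \qquad(d\in\ker(A)\setminus\{0\},\ |T|\le s),
\end{equation}
then every $x^*\in\mathcal X_s(A)$ is globally recovered. The bound
$\Phi_A>2\sqrt s$ implies \eqref{Eq_global_nsp}.
\end{theorem}
\begin{proof}
By Lemma~\ref{Lem_outer}, condition \eqref{Eq_global_nsp} with $T=S$
gives Theorem~\ref{Th_global}(iv). The second assertion follows from
$\norm{d_{T^c}}_1\ge\norm d_1-\sqrt s\norm d_2$.
\end{proof}

\begin{proposition}\label{Prop_global_optimal}
Let $s\ge2$ and $\theta<\sqrt{4s-3}$. For some $n>s$, there is a full
row rank matrix $A\in\R^{(n-1)\times n}$ with $\Phi_A>\theta$ for which
some $x^*\in\mathcal X_s(A)$ with $|S|=s$ is not even a local
minimizer. In particular, no bound $\Phi_A>c\sqrt s$ with $c<2$
guarantees uniform global recovery for all $s$ and $n$.
\end{proposition}
\begin{proof}
In Example~\ref{Ex_family}, take $t>1$ and $h=(1,-2\mathbf1_{s-1})$.
Then
\[
 M=\frac{(s-1)(t-1)(2t+1)}{t^2+s-1},\qquad
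 \Phi_A=\Phi(d)=\frac{2s-1+M}{\sqrt{4s-3+M^2/N}}.
\]
As $t,N\to\infty$, one has $M\to2s-2$ and $\Phi_A\to\sqrt{4s-3}$. If
$c<2$, then $c\sqrt s<\sqrt{4s-3}$ for large $s$.
\end{proof}

The last assertion is \cite[Proposition 4.12]{LL}, and it completes
the new proofs of the results of that paper. The best threshold for
fixed $s$ is left open there. The following supplement shows that it
is the value in Proposition~\ref{Prop_global_optimal}.

\begin{theorem}\label{Th_sharp}
Let $2\le s\le n$. If $\Phi_A>\sqrt{4s-3}$, then every
$x^*\in\mathcal X_s(A)$ is globally recovered.
\end{theorem}
\begin{proof}
It is enough to prove that $\norm d_1\le\sqrt{4s-3}\norm d_2$ whenever
$y=x^*+d\in C$ and $|S|\le s$. This claim does not involve $A$, so
after scaling and changing the signs of coordinates, assume that
$x^*=u\ge0$. Let $\lambda=\norm y_2$ and $J=\{i\in S:y_i<u_i\}$, and let
$e$ be the indicator vector of $J$. Define $z_i=\max\{y_i,0\}/\lambda$
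on $S$ and $z_i=0$ on $S^c$. In every coordinate,
$|d_i|=|y_i|-u_i-2e_i(\lambda z_i-u_i)$. Moreover,
$\norm y_1\le\omega\lambda$ and
$\norm d_2^2\ge1+\lambda^2-2\lambda\ip uz$. The claim therefore follows
from
\begin{equation}\label{Eq_sharp}
 \omega(\lambda-1)-2\ip e{\lambda z-u}
 \le\sqrt{4s-3}\,\bigl(1+\lambda^2-2\lambda\ip uz\bigr)^{1/2}.
\end{equation}
With $\lambda$ and $J$ fixed, \eqref{Eq_sharp} will be proved for all
$z\ge0$ supported in $S$ with $\norm z_2\le1$. Its left side is affine
in $z$ and its right side is concave, so only the cases $z=0$ and
$\norm z_2=1$ need to be checked.

For $z=0$, the left side is at most
$\omega(\lambda+1)\le\sqrt{2s}\sqrt{1+\lambda^2}$, and $2s\le4s-3$.

For $\norm z_2=1$, put $\gamma=\ip uz\in[0,1]$ and
$w=(u+z)/(1+\gamma)$. Since $\ip wu=\ip wz=1$, inequality
\eqref{Eq_sharp} reads
\[
 \ip{\omega w-2e}{\lambda z-u}\le\sqrt{4s-3}\norm{\lambda z-u}_2,
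\]
so it suffices that $\norm{\omega w-2e}_2^2\le4s-3$. Let
$p=\norm{u_{S\setminus J}}_1$, $q=\norm{u_J}_1$, $\mu=\norm{z_J}_1$,
and $k=|S\setminus J|$. From $\omega=p+q$ and
$\norm w_2^2=2/(1+\gamma)$,
\[
 \norm{\omega w-2e}_2^2=4|J|+\frac{2Q}{1+\gamma},
 \qquad Q:=p^2-q^2-2\omega\mu.
\]
As $|J|+k\le s$, it remains to verify that $2Q/(1+\gamma)\le4k-3$.
\begin{itemize}
\item If $k=0$, then $p=0$, $q=\omega\ge1$, and $\mu=\norm z_1\ge1$.
Thus $Q\le-3$, and $2/(1+\gamma)\ge1$.
\item If $k=1$, let $S\setminus J=\{i\}$. Then $p=u_i\le1$ and
$z_i+\mu=\norm z_1\ge1$. Thus $Q\le p(1-\mu)\le u_iz_i\le\gamma$, and
$2\gamma/(1+\gamma)\le1$.
\item If $k\ge2$, then $Q\le p^2\le k$, and
$2k/(1+\gamma)\le2k\le4k-3$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
For $s=1$ the best threshold is $\sqrt2$. Indeed, all points of $C$
are then $1$-sparse, so the difference of two of them is $2$-sparse.
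The matrix $A=(1\ \ 1)$ has $\Phi_A=\sqrt2$ and does not globally
recover $(1,0)$.
\end{remark}

\section*{Conclusions}
The pointwise recovery theory for \eqref{Eq_ratio} rests on the sign
of the square in \eqref{Eq_identity}. At the signal, this sign forces
a local minimizer to have positive slope in every nonzero feasible
direction, from which growth and stability follow. At the best point
of a ray, it forces a coordinate to vanish, from which the formula for
the global descent cone follows. The uniform conditions of Liu and Lin
require in addition only a reflection and the symmetry lemma. For each
$s\ge2$, the best threshold on $\Phi_A$ is $\sqrt{4s-3}$, for uniform
local and uniform global recovery alike.

\end{document}
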